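# The cost of varying weights in an inertial viscosity method for a pair of variational inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ram, Kumar and Singh compute a common fixed point of two nonexpansive mappings by an inertial viscosity method that mixes the mappings with weights $\varrho_j$. We determine, up to constant factors, the worst-case residual of its $N$th iterate over Hilbert spaces when the weights lie in $[a,b]\subset(0,1)$ and change by at most $\eta_j$ per step. We assume regularity conditions on $\eta_j$ and on the viscosity parameters $\varsigma_j$, and inertial displacements of at most $\varsigma_j^{3/2}$. For nonexpansive mappings, the squared residual has order $\varsigma_N+\min\{\eta_N/\sqrt{\varsigma_N},1\}$. For averaged mappings, and for pairs of inverse strongly monotone variational inequalities, it has order $\varsigma_N+\min\{\eta_N/\sqrt{\varsigma_N},\sqrt{\eta_N}\}$. Linear mappings attain the lower bounds. For suitable $\varsigma_j\asymp1/j$, even monotone convergent weights can slow the residual from $N^{-1/2}$ to $N^{-1/4}/\log N$.

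**KEYWORDS** Viscosity approximation; variational inequality; common fixed point; asymptotic regularity; lower bounds

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 47H09; 47J25; 49J40

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $E$ is a nonempty closed affine subset of $\mathcal H$. For $A:E\to\mathcal H$, we write $\Omega_A$ for the solution set of the variational inequality problem (VIP)

$$\text{find }p\in E\text{ such that }\langle Ap,x-p\rangle\ge0\quad\text{for all }x\in E.\tag{1}$$

A pair of such problems with inverse strongly monotone operators reduces to finding a point of $\Gamma=Fix(S)\cap Fix(R)$, where $S,R:E\to E$ are nonexpansive. We assume $\Gamma\ne\emptyset$ and measure accuracy by the residual

$$r(x)=\max\{\|x-Sx\|,\|x-Rx\|\}.$$

In 1967, Halpern [7] obtained strong convergence for one mapping by pulling the iterates towards an anchor $u$. Moudafi [10] replaced the anchor by a contraction $\Theta$. Such viscosity methods select the unique $\Upsilon\in\Gamma$ with

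$$\langle(I-\Theta)\Upsilon,x-\Upsilon\rangle\ge0\quad\text{for all }x\in\Gamma.\tag{2}$$

In 2010, Qin et al. [12] treated two mappings by the scheme

$$\mu_{j+1}=\varsigma_ju+(1-\varsigma_j)\big(\varrho_jS\mu_j+(1-\varrho_j)R\mu_j\big),\tag{3}$$

with weights satisfying $\sum|\varrho_{j+1}-\varrho_j|<\infty$. Building on this and on Sahu's Halpern S-iteration [15], Ram et al. [13] proposed

$$\begin{cases}\nu_j=\mu_j+\theta_j(\mu_j-\mu_{j-1}),\\ \omega_j=\varsigma_j\Theta(\nu_j)+(1-\varsigma_j)\nu_j,\\ \mu_{j+1}=\varrho_jS(\nu_j)+(1-\varrho_j)R(\omega_j).\end{cases}\tag{4}$$

They proved that $\mu_j\to\Upsilon$ when $\varrho_j\in[a,b]\subset(0,1)$, $0\le\theta_j\le\theta<1$,

$$\varsigma_j\to0,\qquad\sum\varsigma_j=\infty,\qquad\varsigma_j/\varsigma_{j+1}\to1,\qquad\theta_j\|\mu_j-\mu_{j-1}\|=o(\varsigma_j),\tag{5}$$

and the weights vary slowly, in the sense that $|\varrho_{j+1}-\varrho_j|=o(\varsigma_j)$. They gave no rate.

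For one mapping, rates are well understood. Sabach and Shtern [14] obtained a residual of order $1/N$, Lieder [9] found the tight constant for Halpern's iteration, and Park and Ryu [11] proved its optimality. Cheval [5] gave upper bounds for a related iteration with a slowly varying family of mappings. Barros et al. [3] and Sulaver [16] obtained rates under Hölder error bounds, and the latter allows varying weights. We know of no earlier lower bound in terms of how fast the weights change.

**Question 1.1:** How fast may the weights in (4) vary, and how much does their variation slow the method?

We answer this for weights with $|\varrho_{j+1}-\varrho_j|\le\eta_j$, under conditions (C1)–(C3) of Section 3. For normalized data, the worst value of $r(\mu_N)^2$ has exactly the order

$$\Lambda_N=\begin{cases}\varsigma_N+\min\{\eta_N/\sqrt{\varsigma_N},\,1\}&\text{for nonexpansive pairs},\\[2pt] \varsigma_N+\min\{\eta_N/\sqrt{\varsigma_N},\,\sqrt{\eta_N}\}&\text{for }\lambda\text{-averaged pairs with }\lambda<1.\end{cases}\tag{6}$$

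In this setting, each condition below is necessary and sufficient for the stated property.

| Property, for all admissible weights | Nonexpansive pairs | Averaged pairs |
|---|---|---|
| Strong convergence | $\eta_j\to0$ | no condition |
| Worst-case residual tends to $0$ | $\eta_j=o(\varsigma_j^{1/2})$ | $\eta_j\to0$ |
| Worst-case residual has the constant-weight order $\sqrt{\varsigma_N}$ | $\eta_j=O(\varsigma_j^{3/2})$ | $\eta_j=O(\varsigma_j^{3/2})$ |

Thus the slow-variation hypothesis of [13] is stronger than convergence requires, but too weak to preserve the rate. It yields $r(\mu_N)=o(\varsigma_N^{1/4})$, and the exponent $1/4$ cannot be increased.

Section 2 collects standard tools. Section 3 contains the main theorems and their application to VIPs. Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Preliminaries

For $\lambda\in(0,1]$, a mapping is *$\lambda$-averaged* if it equals $(1-\lambda)I+\lambda U$ with $U$ nonexpansive. The case $\lambda=1$ comprises all nonexpansive mappings. An operator $A$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ISM) if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y$. Equivalently, $I-2\alpha A$ is nonexpansive.

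**Lemma 2.1 ([4]):** *Let $S:E\to E$ be $\lambda$-averaged and $p\in Fix(S)$.*

(i) *$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2$ for $x,y\in\mathcal H$ and $t\in\mathbb R$.*

(ii) *$\|Sx-p\|^2\le\|x-p\|^2-(1-\lambda)\|x-Sx\|^2$ for $x\in E$.*

(iii) *If $z_j\rightharpoonup z$ in $E$ and $z_j-Sz_j\to0$, then $Sz=z$.*

**Lemma 2.2 ([17]):** *Let $s_j\ge0$ satisfy $s_{j+1}\le(1-t_j)s_j+t_j\varepsilon_j$, where $t_j\in[0,1]$. If $\sum t_j=\infty$ and $\varepsilon_j\to0$, then $s_j\to0$.*

If instead $\varepsilon_j\le C$, induction gives $s_j\le\max\{s_{j_0},C\}$ for $j\ge j_0$.

**Lemma 2.3 (Kolmogorov–Doob, [6]):** *A real or complex square-integrable martingale with $M_0=0$ satisfies, for $h>0$,*

$$\mathbb P\Big(\max_{t\le\ell}|M_t|>h\Big)\le h^{-2}\sum_{t=1}^{\ell}\mathbb E|M_t-M_{t-1}|^2.$$

## 3. Main results

Fix $0<a<b<1$, $\kappa\in[0,1)$ and $\lambda\in(0,1]$, and put $\delta=(1-b)(1-\kappa)$.

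An *instance* consists of $\mathcal H$, $E$, two $\lambda$-averaged mappings $S,R:E\to E$ with $\Gamma\neq\emptyset$, a $\kappa$-contraction $\Theta:E\to E$, and points $\mu_0,\mu_1\in E$. It is *normalized* if $\|\mu_1-p\|\le1$ and $\|\Theta p-p\|\le1$ for some $p\in\Gamma$. It is *linear* if $E=\mathcal H$, the mappings $S,R$ are linear, $\Theta\equiv u$ and $\mu_0=\mu_1=u$, where $\|u\|\le1$. Linear instances are normalized, with $p=0$.

We run (4) under the following conditions.

**(C1)** $\{\varsigma_j\}\subset(0,1)$ is nonincreasing, $\varsigma_j\to0$, and $\limsup_j(1/\varsigma_{j+1}-1/\varsigma_j)<\delta$.

**(C2)** $\varrho_j\in[a,b]$ and $|\varrho_{j+1}-\varrho_j|\le\eta_j$. Here $\{\eta_j\}\subset[0,1]$ is a given, eventually nonincreasing sequence such that $\{\eta_j/\varsigma_j^{3/2}\}$ is eventually monotone.

**(C3)** $\theta_j\in[0,1)$ and $\theta_j\|\mu_j-\mu_{j-1}\|\le\varsigma_j^{3/2}$.

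Conditions (C1) and (C3) imply (5). A condition like (C1) is used in [3]. It admits $\varsigma_j=(j+1)^{-q}$ for $0<q<1$, and $\varsigma_j=h/(j+h)$ for $h>1/\delta$. Condition (C2) admits $\eta_j=0$ and $\eta_j=\varsigma_j^s$ for every $s\ge0$.

The letters $c,C$ denote positive constants that may change from line to line. These constants, and the meaning of "large $N$", depend only on $a,b,\kappa,\lambda,\{\varsigma_j\}$ and $\{\eta_j\}$.

**Theorem 3.1:** *Assume (C1)–(C3). For large $N$, every normalized instance satisfies $r(\mu_N)^2\le C\Lambda_N$.*

**Proof:** Put

$$W_j=\varsigma_j\Theta+(1-\varsigma_j)I,\qquad G_j=\varrho_jS+(1-\varrho_j)RW_j,\qquad\tau_j=(1-\varrho_j)\varsigma_j.$$

Then $\mu_{j+1}=G_j\nu_j$. Define the sequence without inertia by $x_1=\mu_1$ and $x_{j+1}=G_jx_j$, and set

$$s_j=\|x_j-p\|^2,\qquad d_j=\|x_{j+1}-x_j\|,\qquad e_j=\|Sx_j-RW_jx_j\|.$$

*Step 1: basic estimates.* The mapping $G_j$ is Lipschitz with constant $1-(1-\kappa)\tau_j\le1-\delta\varsigma_j$, and $\|G_jp-p\|\le\tau_j$. Hence

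$$\|x_j-p\|\le(1-\kappa)^{-1},\qquad\|W_jx_j-x_j\|\le C\varsigma_j,\tag{7}$$

$$\|\mu_{j+1}-x_{j+1}\|\le(1-\delta\varsigma_j)\|\mu_j-x_j\|+\theta_j\|\mu_j-\mu_{j-1}\|.\tag{8}$$

Expanding the square gives

$$\|W_jx_j-p\|^2\le(1-2(1-\kappa)\varsigma_j)s_j+2\varsigma_j\langle\Theta p-p,x_j-p\rangle+C\varsigma_j^2.$$

Also, $\|W_jx_j-RW_jx_j\|^2\ge\frac12\|x_j-Rx_j\|^2-C\varsigma_j^2$ by (7). Lemma 2.1(i) and (ii) now yield

$$s_{j+1}\le(1-2(1-\kappa)\tau_j)s_j+2\tau_j\langle\Theta p-p,x_j-p\rangle+C\varsigma_j^2-c\big(e_j^2+(1-\lambda)r(x_j)^2\big).\tag{9}$$

In particular, for a fixed constant $C_1$,

$$e_j^2+(1-\lambda)r(x_j)^2\le C_1(s_j-s_{j+1})+C\varsigma_j.\tag{10}$$

*Step 2: reduction to $d_N$.* By (C1), there are $j_0$ and $\delta'\in(0,\delta)$ such that, for $j\ge j_0$,

$$\frac1{\varsigma_{j+1}}-\frac1{\varsigma_j}\le1,\qquad1\le\frac{\varsigma_j}{\varsigma_{j+1}}\le2,\qquad(1-\delta\varsigma_j)\frac{\varsigma_j}{\varsigma_{j+1}}\le1-\delta'\varsigma_j.\tag{11}$$

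Put $\ell=\lfloor1/(4\varsigma_N)\rfloor$. The first inequality shows that $\ell\le N/4+C$ and that, for large $N$,

$$\varsigma_N\le\varsigma_j\le2\varsigma_N\qquad(N-\ell\le j\le N).\tag{12}$$

By (8), (11) and (C3), the quotients $v_j=\|\mu_j-x_j\|/\sqrt{\varsigma_j}$ satisfy $v_{j+1}\le(1-\delta'\varsigma_j)v_j+2\varsigma_j$ for $j\ge j_0$. Therefore

$$\|\mu_j-x_j\|\le C\sqrt{\varsigma_j}.\tag{13}$$

Nonexpansiveness gives $\|x-Sx\|^2\le2\langle x-Sx,x-p\rangle$, and likewise for $R$. Combining these inequalities at $x_N$ with weights $\varrho_N$ and $1-\varrho_N$, and using (7), we get $r(x_N)^2\le C(d_N+\varsigma_N)$. Since $r$ is $2$-Lipschitz, by (13) it suffices to prove $d_N\le C\Lambda_N$.

*Step 3: the bound for every $\lambda$.* Apply the identity

$$G_{j+1}-G_j=(\varrho_{j+1}-\varrho_j)(S-RW_{j+1})+(1-\varrho_j)(RW_{j+1}-RW_j)$$

at $x_{j+1}$. Since $0\le\varsigma_j-\varsigma_{j+1}\le\varsigma_j^2$ for $j\ge j_0$, we obtain

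$$d_{j+1}\le(1-\delta\varsigma_j)d_j+C\varsigma_j^2+\eta_je_{j+1}.\tag{14}$$

Let $M=\max_{j\le N}\eta_j/\varsigma_j^{3/2}$. By (C2), $M\le C+\eta_N/\varsigma_N^{3/2}$. For $j_0\le j<N$, (10) gives

$$\frac{\eta_je_{j+1}}{\varsigma_{j+1}}\le2M\sqrt{\varsigma_j}\,e_{j+1}\le M(\varsigma_j+e_{j+1}^2)\le C_1M(s_{j+1}-s_{j+2})+CM\varsigma_j.$$

Set $V_j=d_j/\varsigma_j+C_1Ms_{j+1}$. Dividing (14) by $\varsigma_{j+1}$, and using (11) and the boundedness of $s_j$, we find

$$V_{j+1}\le(1-\delta'\varsigma_j)V_j+C(1+M)\varsigma_j.$$

Thus $V_N\le C(1+M)$, and so $d_N\le C(\varsigma_N+\eta_N/\sqrt{\varsigma_N})$. Also $d_N\le C$. This settles the case $\lambda=1$. It also settles $\lambda<1$ when $\eta_N\le\varsigma_N$ or $\eta_N>1/4$.

*Step 4: the remaining case.* Let $\lambda<1$ and $\varsigma_N<\eta_N\le1/4$, and put $n=\lfloor1/(4\eta_N)\rfloor\in[1,\ell]$. For $N-n\le j\le N$, (12) gives $\eta_j\le M\varsigma_j^{3/2}\le C\eta_N$. Since $d_j\le r(x_j)+C\varsigma_j$, summing (10) gives

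$$\sum_{j=N-n}^N(d_j^2+e_j^2)\le C.$$

Hence $d_k\le C/\sqrt n$ for some $k$ in this range. Sum (14) from $k$ to $N-1$ and apply the Cauchy–Schwarz inequality:

$$d_N\le C/\sqrt n+Cn\varsigma_N^2+C\eta_N\sqrt n\le C\sqrt{\eta_N}.\qquad\blacksquare$$

The lower bounds use only the last $\ell=\lfloor1/(4\varsigma_N)\rfloor$ weights. We list them backwards as

$$w_t=\varrho_{N-t}\in[a,b],\qquad1\le t\le\ell,$$

and call the numbers $|w_{t+1}-w_t|$ their *steps*. We say that $(w_t)$ *forces* $\Lambda$ if some linear instance satisfies $r(\mu_N)^2\ge c\Lambda$ for all choices of the other weights in $[a,b]$ and all inertial parameters obeying (C3).

**Proposition 3.2:** *Assume (C1). There is a constant $P_0$ such that the following hold for large $N$.*

(i) *Every sequence $(w_t)$ forces $1/\ell$.*

(ii) *Every monotone $(w_t)$ whose steps are all at least $\zeta>0$ forces $\zeta\sqrt\ell$.*

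(iii) *If $\lambda=1$ and $P$ is an integer with $50\sqrt\ell/(b-a)\le P\le\ell/4$, then some $(w_t)$ with steps at most $\pi/P$ forces $\sqrt\ell/P$.*

(iv) *If $P$ is an integer with $P_0\le P\le\ell/4$, then some $(w_t)$ with steps at most $1/P$ forces $1/\sqrt P$.*

The four parts are proved in Examples 4.2–4.5.

**Theorem 3.3:** *Assume (C1), and let $\{\eta_j\}$ be as in (C2). For every large $N$, there are weights satisfying (C2) and a linear instance such that*

$$r(\mu_N)^2\ge c\Lambda_N$$

*for all inertial parameters satisfying (C3).*

**Proof:** Any $(w_t)$ with steps at most $\eta_N$, extended constantly at both ends, satisfies (C2) for large $N$. It suffices to force each of the two terms of $\Lambda_N$ separately. Part (i) gives the term $\varsigma_N$, so assume $\eta_N>0$.

If $\eta_N\le20/\ell$, take $w_t=a+\zeta t$ with $\zeta=\min\{\eta_N,(b-a)/\ell\}\ge c\eta_N$. Part (ii) gives $\eta_N/\sqrt{\varsigma_N}$.

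If $\eta_N>20/\ell$ and $\lambda=1$, apply (iii) with $P=\lceil\max\{\pi/\eta_N,50\sqrt\ell/(b-a)\}\rceil$. This gives $\min\{\eta_N/\sqrt{\varsigma_N},1\}$.

If $\eta_N>20/\ell$ and $\lambda<1$, apply (iv) with $P=\lceil\max\{1/\eta_N,P_0\}\rceil$. This gives $\sqrt{\eta_N}$. In both of the last two cases, $P\le\ell/4$ for large $N$. ■

Next we identify what strong convergence alone requires. For $\lambda<1$, the argument follows a known pattern for strongly quasinonexpansive sequences (compare [1,16]). For $\lambda=1$, we add the averaging device of Baillon's ergodic theorem [2].

**Theorem 3.4:** *Assume (5), with $\varsigma_j\in(0,1)$, $\theta_j\in[0,1)$ and $\varrho_j\in[a,b]$. If $\lambda<1$, or if $\varrho_{j+1}-\varrho_j\to0$, then $\mu_j\to\Upsilon$ on every instance. For $\lambda=1$, the condition $\varrho_{j+1}-\varrho_j\to0$ cannot be replaced by $|\varrho_{j+1}-\varrho_j|\le\eta$ for any $\eta>0$.*

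**Proof:** Take $p=\Upsilon$. Step 1 above remains valid, with bounds that depend on the instance. By (8) and Lemma 2.2, $\mu_j-x_j\to0$.

Let $X$ be the intersection of $E$ with a closed ball about $p$ containing $\{x_j\}$. Put $\Psi(x)=\langle\Theta p-p,x-p\rangle$ and fix $\varepsilon>0$. By (2), weak compactness and Lemma 2.1(iii), there is $\varepsilon'>0$ such that $\Psi(z)\le\varepsilon$ whenever $z\in X$ and $r(z)\le\varepsilon'$.

Take $n=1$ if $\lambda<1$, and an integer $n>(\operatorname{diam}X/\varepsilon')^2$ otherwise. Below, sums run over $j\le i<j+n$. Put $\sigma_j=\sum\tau_i$ and $z_j=n^{-1}\sum x_i$. We claim that for large $j$, with the constants of (9),

$$\sum\Big[2\tau_i\Psi(x_i)+C\varsigma_i^2-c\big(e_i^2+(1-\lambda)r(x_i)^2\big)\Big]\le3\varepsilon\sigma_j.\tag{15}$$

Suppose that (15) fails along a subsequence. Along it, $\sum(e_i^2+(1-\lambda)r(x_i)^2)\to0$. If $\lambda<1$, this gives $r(z_j)\to0$.

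If $\lambda=1$, it gives $x_{i+1}-Sx_i\to0$ throughout the block, and hence $\|x_{i+1}-Sz_j\|^2\le\|x_i-z_j\|^2+o(1)$. Sum these inequalities and use

$$\sum\|x_i-Sz_j\|^2=\sum\|x_i-z_j\|^2+n\|z_j-Sz_j\|^2.$$

The result is $\|z_j-Sz_j\|^2\le(\operatorname{diam}X)^2/n+o(1)$. The same argument applies to $R$.

In both cases $\Psi(z_j)\le\varepsilon$ eventually along the subsequence. Since either $n=1$ or $\tau_{j+1}/\tau_j\to1$, the left side of (15) is at most $(2\varepsilon+o(1))\sigma_j$. This contradiction proves (15).

Now sum (9) over a block. By (10), $s_i\ge s_{j+n}-o(1)$ within the block. So, for large $j$,

$$(1+2(1-\kappa)\sigma_j)s_{j+n}\le s_j+4\varepsilon\sigma_j.$$

As $\sum_k\sigma_{j+kn}=\infty$, it follows that $\limsup s_j\le2\varepsilon/(1-\kappa)$. Thus $x_j\to\Upsilon$.

For the last assertion, assume $\eta\le b-a$. Take $E=\mathbb R$, $S=R=-I$, $\Theta\equiv1$ and $\theta_j=0$. From some index on, let $\varrho_j=a$ for even $j$ and $\varrho_j=a+\eta$ for odd $j$. Then $\mu_{j+1}=-(1-\tau_j)\mu_j-\tau_j$. If $\mu_j\to\Upsilon=0$, then

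$$\mu_{j+2}-\mu_j=\tau_j-\tau_{j+1}+o(\varsigma_j)=(\eta+o(1))\varsigma_j\qquad(j\text{ even}).$$

The sum of the right side over even $j$ diverges, a contradiction. ■

**Corollary 3.5:** *Under (C1)–(C3), the conditions in the table of Section 1 are necessary and sufficient. If $\eta_j=o(\varsigma_j)$, the worst-case residual is $o(\varsigma_N^{1/4})$, and no larger exponent is valid for all such $\{\eta_j\}$.*

**Proof:** The first row of the table is Theorem 3.4. The other assertions follow from (6) and Theorems 3.1 and 3.3. For the last one, take $\eta_j=\varsigma_j^{1+\varepsilon}$ with $0<\varepsilon\le1/2$, so that $\Lambda_N\asymp\varsigma_N^{1/2+\varepsilon}$. ■

The loss also occurs for ordinary weight sequences that are fixed in advance.

**Corollary 3.6:** *Let $\varsigma_j=h/(j+h)$ with $h>1/\delta$, and assume (C3). For each $\lambda\in(0,1]$, the supremum of $r(\mu_N)$ over normalized instances has the following exact order.*

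| Weights $\varrho_j$ | Worst-case residual |
|---|---|
| constant | $N^{-1/2}$ |
| $a+(b-a)j^{-q}$, $\ 0<q\le1/2$ | $N^{-1/4-q/2}$ |
| $a+(b-a)/\log(j+2)$ | $N^{-1/4}/\log N$ |

**Proof:** Apply Theorem 3.1 with $\eta_j$ equal to $0$, $qj^{-1-q}$ and $1/((j+2)\log^2(j+2))$, respectively. The lower bounds follow from Proposition 3.2(i) in the first case, and from (ii) with $\zeta=c\eta_N$ in the other two. ■

**Remark 3.7:** Let $\lambda<1$, $\theta_j=0$ and $\eta_j\equiv\eta>0$. The blocks of weights used in Theorem 3.3 for widely separated horizons $N_k$ can be joined into one sequence satisfying (C2). For this sequence, every instance converges strongly, yet the residuals obey no common rate.

Indeed, given positive $\varepsilon_N\to0$, pass to a subsequence with $\varepsilon_{N_k}\le4^{-k}$. Take the orthogonal sum of the corresponding linear instances, with the $k$th anchor multiplied by $2^{-k}$. This single instance has $r(\mu_{N_k})\ge c2^{-k}$, so $r(\mu_N)$ is not $O(\varepsilon_N)$.

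### 3.1. Common solutions of two variational inequalities

**Theorem 3.8:** *Fix $\alpha,\beta>0$, $\gamma_1\in(0,2\alpha)$ and $\gamma_2\in(0,2\beta)$. Consider (4) with*

$$S=P_E(I-\gamma_1A),\qquad R=P_E(I-\gamma_2B),$$

*where $P_E$ is the metric projection, $A$ is $\alpha$-ISM, $B$ is $\beta$-ISM and $\Omega_A\cap\Omega_B\ne\emptyset$. Under (C1)–(C3), the supremum of $r(\mu_N)^2$ over normalized problems and admissible weights has order*

$$\varsigma_N+\min\{\eta_N/\sqrt{\varsigma_N},\sqrt{\eta_N}\}.$$

*The constants may also depend on $\gamma_1/\alpha$ and $\gamma_2/\beta$. The lower bound is attained with $E=\mathcal H$ and linear $A,B$. Corollary 3.6 also holds for this class.*

**Proof:** Put $\lambda_1=\gamma_1/(2\alpha)$ and $\lambda_2=\gamma_2/(2\beta)$. Since $P_E$ is affine, $S=(1-\lambda_1)I+\lambda_1P_E(I-2\alpha A)$ on $E$. Thus $S$ is $\lambda_1$-averaged, and $Fix(S)=\Omega_A$. The corresponding facts hold for $R$, so the upper bounds apply with $\lambda=\max\{\lambda_1,\lambda_2\}<1$.

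Conversely, take a linear instance with $\lambda=\min\{\lambda_1,\lambda_2\}$. Then $A=(I-S)/\gamma_1$ is $\alpha$-ISM and $B=(I-R)/\gamma_2$ is $\beta$-ISM. These operators produce the same iterates and residuals. ■

## 4. Worst-case examples

We build $S$ and $R$ from composition operators of measure-preserving maps, as introduced by Koopman [8]. The iteration then has a representation of Feynman–Kac type, in terms of a random walk whose transition probabilities are given by the weights. The residual is large if the walk leaves a set quickly and later stays in a set of comparable volume. The mappings themselves are deterministic.

Let $F_1,F_2$ be Borel bijections of $\mathbb R^n$ that preserve Lebesgue measure $|\cdot|$, and let $F_0=I$. Let $\xi_1,\dots,\xi_\ell$ be independent, with $\xi_t$ taking the values $0,1,2$ with probabilities $1-\lambda$, $\lambda w_t$, $\lambda(1-w_t)$. Define

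$$Y_0=y,\qquad Y_t=F_{\xi_t}(Y_{t-1}).$$

**Lemma 4.1:** *Assume (C1) and let $N$ be large. Let $m\ge1$, and let $K,D$ be Borel sets with $0<|D|\le32|K|<\infty$. Suppose that for every $y\in K$, with probability at least $1/2$,*

$$Y_t\notin K\ \text{ for all }m<t\le\ell,\qquad Y_t\in D\ \text{ for all }\ell/2\le t\le\ell.\tag{16}$$

*Then $(w_t)$ forces $1/m$, with a constant independent of the dimension $n$.*

**Proof:** Put $g=1/(2m)$ and $k=1-g\mathbf 1_K$. On $\mathcal H=L^2(\mathbb R^n)\oplus L^2(\mathbb R^n)$ define

$$U_i(\psi,\chi)=\big((k\psi)\circ F_i,\ (-1)^i\sqrt g\,\mathbf 1_K\psi\big),\qquad i=1,2.$$

Since $(1-g)^2+g\le1$, both operators are nonexpansive. Take the linear instance

$$S=(1-\lambda)I+\lambda U_1,\qquad R=(1-\lambda)I+\lambda U_2,\qquad u=\big((2|D|)^{-1/2}\mathbf 1_{D\cup F_2(D)},\,0\big).$$

Its iterates without inertia satisfy

$$x_{j+1}=\varrho_jSx_j+(1-\varrho_j)(1-\varsigma_j)Rx_j+\tau_jRu.$$

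Their first components $\psi_j$ are nonnegative. The first component of $Ru$ is at least $\frac12(2|D|)^{-1/2}\mathbf 1_D$. Using $k\le1$ and (12), we get, for $1\le t\le\ell$,

$$\psi_{N-t+1}(y)\ge(1-2\varsigma_N)\,\mathbb E\big[(k\psi_{N-t})(F_{\xi_t}y)\big]+c\varsigma_N|D|^{-1/2}\mathbf 1_D(y).$$

Iterating this inequality gives

$$\psi_N(y)\ge c\varsigma_N|D|^{-1/2}\sum_{t=0}^{\ell-1}(1-2\varsigma_N)^t\,\mathbb E\big[k(Y_1)\cdots k(Y_t)\mathbf 1_D(Y_t)\big].$$

Here $(1-2\varsigma_N)^t\ge1/2$. On the event (16), the product of the factors $k$ is at least $(1-g)^m\ge1/2$, and at least $\lfloor\ell/2\rfloor$ of the indicators equal $1$. Thus $\psi_N\ge c|D|^{-1/2}$ on $K$, and so $\|\mathbf 1_K\psi_N\|\ge c$.

By (13), the first component $\psi$ of $\mu_N$ satisfies $\|\mathbf 1_K\psi\|\ge c/2$ for large $N$. Comparing the second components of $S\mu_N$ and $R\mu_N$, we obtain

$$2r(\mu_N)\ge\|S\mu_N-R\mu_N\|\ge2\lambda\sqrt g\,\|\mathbf 1_K\psi\|\ge c/\sqrt m.\qquad\blacksquare$$

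**Example 4.2 (arbitrary weights):** Take $F_1=F_2=I$ on $\mathbb R$, $K=D=[0,1]$ and $m=\ell$. Then (16) holds, which proves Proposition 3.2(i).

**Example 4.3 (monotone weights):** Let $(w_t)$ be monotone with steps at least $\zeta$. We use one coordinate as a clock and another to count the uses of $F_1$. On $\mathbb R^2$ put

$$F_1(y)=\big(y^1+\lambda^{-1},\ y^2+\lambda^{-1}\mathbf 1_{\{y^1<0\}}\big),\qquad F_2(y)=(y^1+\lambda^{-1},\ y^2).$$

Let $\varphi$ be the continuous function on $[0,\ell]$ with $\varphi(0)=0$ and slope $w_t$ on $(t-1,t)$. It is increasing and $1$-Lipschitz. Put $h=2\sqrt{\ell/\lambda}$ and

$$K=\{(-v,z):\ \ell/4\le v\le\ell/2,\ |z+\varphi(v)|\le h\},\qquad D=[-\ell,\ell]\times[-4h,4h].$$

Then $|D|=32|K|$. Start the walk at $(-v,z)\in K$. The processes

$$Y_t^1+v-t\qquad\text{and}\qquad Y_t^2-z-\sum_{s=1}^tw_s\mathbf 1_{\{Y_{s-1}^1<0\}}$$

are martingales whose increments have variance at most $1/\lambda$. By Lemma 2.3, both stay in $[-h,h]$ with probability at least $1/2$. We work on this event.

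The indicator in the sum equals $1$ for $s-1<v-h$ and $0$ for $s-1\ge v+h$. So the sum is within $h+1$ of $\varphi(\min\{t,v\})$, and

$$|Y_t^2+\varphi(v)-\varphi(\min\{t,v\})|\le4h.\tag{17}$$

For large $N$, this and the bound on $Y_t^1$ give $Y_t\in D$ whenever $t\ge\ell/2$.

Suppose that $Y_t\in K$. Then $v-t\ge\ell/4-h\ge\ell/8+1$ and $|Y_t^2+\varphi(v-t)|\le2h$. By (17) and the monotonicity of the weights,

$$6h\ge|\varphi(v)-\varphi(v-t)-\varphi(t)|=\Big|\int_0^t\big(\varphi'(s+v-t)-\varphi'(s)\big)\,ds\Big|\ge\frac{t\zeta\ell}8.$$

Thus (16) holds with $m=48h/(\zeta\ell)$. We have $m\ge1$, because $\zeta(\ell-1)\le1$, and $m\le C/(\zeta\sqrt\ell)$. This proves Proposition 3.2(ii).

**Example 4.4 (resonant weights):** Let $\lambda=1$, and let $P$ be as in Proposition 3.2(iii). We use two plane rotations with the same angle and different centres. The weights drive the walk along an inward spiral. Put

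$$\bar w=\frac{a+b}2,\qquad\sigma=\frac{b-a}2,\qquad\vartheta=\frac{2\pi}P,\qquad T=P\Big\lfloor\frac\ell{2P}\Big\rfloor,$$

so that $P\le\ell/4\le T\le\ell/2$. Let $w_t=\bar w+\sigma\sin\vartheta t$ for $t\le T$, and $w_t=\bar w$ afterwards. The steps are at most $\pi/P$. On $\mathbb C=\mathbb R^2$ define

$$F_1(y)=e^{i\vartheta}y+1-\bar w,\qquad F_2(y)=e^{i\vartheta}y-\bar w.$$

Let $z_0=i\sigma T/2$ and $z_t=e^{i\vartheta}z_{t-1}+w_t-\bar w$. Solving this recursion gives

$$z_t=\frac{i\sigma}2e^{i\vartheta t}(T-t+Q_t)\quad(t\le T),\qquad Q_t=\sum_{s=1}^te^{-2i\vartheta s}.$$

We have $|Q_t|\le t$ and $|Q_t|\le1/\sin\vartheta\le P/4$. Since $Q_T=0$, we also have $z_t=0$ for $t\ge T$.

Let $K$ be the closed disc of radius $\sqrt\ell$ about $z_0$, and $D$ the closed disc of radius $2\sqrt\ell$ about $0$. For $y\in K$,

$$e^{-i\vartheta t}(Y_t-z_t)=y-z_0+\sum_{s=1}^te^{-i\vartheta s}\big(\mathbf 1_{\{\xi_s=1\}}-w_s\big).$$

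By Lemma 2.3, with probability at least $3/4$ we have $|Y_t-z_t|\le2\sqrt\ell$ for all $t\le\ell$. On this event, $Y_t\in D$ for $t\ge\ell/2$, and $Y_t\in K$ implies $|z_t-z_0|\le3\sqrt\ell$.

The last inequality is impossible for $t\ge P/2$, since then $|z_0|-|z_t|\ge\sigma P/8>3\sqrt\ell$. For $t\le P/2$,

$$|z_t-z_0|\ge\frac\sigma2\big(T|e^{i\vartheta t}-1|-2t\big)\ge\frac\sigma2\Big(\frac{4Tt}P-2t\Big)\ge\frac{\sigma\ell t}{4P}.$$

Thus (16) holds with $m=12P/(\sigma\sqrt\ell)\ge1$. This proves Proposition 3.2(iii).

**Example 4.5 (a cascade of time scales):** Let $P_0\le P\le\ell/4$, with $P_0$ to be chosen below. A fast first coordinate will carry the walk out of $K$. Left active for $\ell$ steps, that coordinate would diffuse too far. We therefore switch it off by means of a slower coordinate, which is switched off by a still slower one, and so on.

*The weights.* Define $n\ge1$ by $16^{n-1}P\le\ell/4<16^nP$. Put

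$$t_0=0,\qquad t_i=16^iP\quad(1\le i<n),\qquad t_n=\ell.$$

Then $t_i\le4\cdot16^iP$ for all $i$, and $t_{n-1}+P\le\ell/2$. Let $q_i=a$ for even $i$ and $q_i=b$ for odd $i$, and set $\sigma_i=q_{i-1}-q_i$. Define

$$w_t=q_i+\sigma_i\max\{0,\,1-(t-t_{i-1})/P\}\qquad(t_{i-1}<t\le t_i).$$

The steps are at most $1/P$. Since each $q_i$ is an endpoint of $[a,b]$, we have $(w_t-q_i)/\sigma_i\in[0,1]$ for all $t$ and $i$.

*The maps.* For a small $\varepsilon\in(0,1)$, put

$$v_1=\frac\varepsilon{\sqrt P},\qquad v_{i+1}=\frac4{t_i-t_{i-1}-P}\le\frac8{16^iP}\quad(1\le i<n).$$

On $\mathbb R^n$, let $\chi_i(y)=\mathbf 1_{\{y^{i+1}<0\}}$ for $i<n$, and let $\chi_n=1$. Define

$$F_1(y)^i=y^i+\frac{v_i(1-q_i)}{\lambda\sigma_i}\chi_i(y),\qquad F_2(y)^i=y^i-\frac{v_iq_i}{\lambda\sigma_i}\chi_i(y).$$

Updating the coordinates in the order $1,\dots,n$ writes each map as a composition of shears and a translation. Both maps are therefore measure-preserving bijections. The conditional mean of $Y_t^i-Y_{t-1}^i$ is

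$$\chi_i(Y_{t-1})\,v_i(w_t-q_i)/\sigma_i.\tag{18}$$

*The reference path.* Define the nondecreasing sequences

$$z_t^i=z_0^i+v_i\sum_{s=1}^{\min\{t,t_i\}}\frac{w_s-q_i}{\sigma_i}.$$

Take $z_0^1=0$. For $1\le i<n$, choose $z_0^{i+1}$ so that the first equality below holds:

$$z^{i+1}_{t_{i-1}+P}=-2,\qquad z^{i+1}_{t_i}=2.\tag{19}$$

The second equality follows, because $w_s=q_i$ between these two times. Note also that $z_t=z_\ell$ for $t\ge\ell/2$. Set

$$K=z_0+[-1,1]^n,\qquad D=z_\ell+\prod_{i=1}^n[-1-2^{-i},\,1+2^{-i}].$$

Then $|D|/|K|=\prod(1+2^{-i})<3$.

*The walk follows this path.* Start at $y\in K$. Let $M_t^i$ be the sum, over $s\le\min\{t,t_i\}$, of the increments $Y_s^i-Y_{s-1}^i$ minus their conditional means. By Lemma 2.3,

$$\mathbb P\big(|M_t^i|>2^{-i}\text{ for some }i,t\big)\le\sum_{i=1}^n\frac{4^it_iv_i^2}{\lambda^2(b-a)^2}\le C\Big(\varepsilon^2+\frac1P\sum_{i\ge2}4^{-i}\Big).$$

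Choose $\varepsilon$, and then $P_0$, so that for all $P\ge P_0$ this probability is at most $1/2$ and $v_1\lfloor P/2\rfloor>5$. On the complementary event, we claim that

$$Y_t^i=z_t^i+(y^i-z_0^i)+M_t^i\qquad\text{for all }i\le n,\ t\le\ell.\tag{20}$$

This holds at $t=0$. Assume it at time $t-1$, so that every coordinate of $Y_{t-1}$ is within $3/2$ of the corresponding coordinate of $z_{t-1}$. For $i=n$, the induction step follows from (18). For $i<n$ there are three cases.

- If $t\le t_{i-1}+P$, then (19) gives $\chi_i(Y_{t-1})=1$. So (18) equals $z_t^i-z_{t-1}^i$.
- If $t_{i-1}+P<t\le t_i$, then $w_t=q_i$. So (18) and $z_t^i-z_{t-1}^i$ both vanish.
- If $t>t_i$, then (19) gives $\chi_i(Y_{t-1})=0$. So none of $Y^i$, $z^i$ and $M^i$ changes.

This proves (20). It follows that $Y_t\in D$ for $t\ge\ell/2$.

Finally, $Y_t\in K$ implies $z_t^1\le5/2$ by (20), whereas $z_t^1\ge\frac12v_1\min\{t,\lfloor P/2\rfloor\}$. Hence $t\le5/v_1$, and (16) holds with $m=5\sqrt P/\varepsilon$. This proves Proposition 3.2(iv).

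## 5. Conclusion

Under (C1)–(C3), formula (6) gives the exact order of the worst-case squared residual of (4) in terms of the permitted variation of the weights. The hypothesis $|\varrho_{j+1}-\varrho_j|=o(\varsigma_j)$ of [13] can be weakened to $o(1)$ for strong convergence, and dropped for pairs of ISM variational inequalities. A bound on the variation preserves the constant-weight rate exactly when it is $O(\varsigma_j^{3/2})$.

These results concern the last iterate, with no restriction on the dimension. For averaged pairs, (10) and (13) show that the mean of $r(\mu_j)^2$ over the last $\ell$ iterates is $O(\varsigma_N)$ for arbitrary weights in $[a,b]$, so keeping the best iterate avoids the loss. Our examples are not self-adjoint, and we claim no lower bound for pairs of gradient operators.
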